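# The Cost of Conditioning in Conditional KRR: Sharp Rates with Applications to Ridgeless Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional kernel ridge regression (KRR) leaves a $k$-dimensional space $\mathcal F$ of features unpenalized. Its *cost of conditioning* is its squared distance from a learner that is told the $\mathcal F$-component of the regression function. For $N$ samples and a small ridge $\lambda>0$, Takhanov and Assylbekov (2026) bounded this cost by $O(\lambda^{-4}N^{-1/2})$. They asked whether the rate is $1/N$ and what happens at $\lambda=0$.

We answer both questions. For every kernel, the cost is $O(k/N)$ uniformly in $\lambda\gtrsim 1/N$, and for fixed $\lambda$ we identify its limit law. For $\lambda=N^{-\alpha}$, the worst-case cost has exact order $1/N$ if $\alpha\le1$ and $N^{\alpha-2}\log N$ if $\alpha>1$. It vanishes uniformly over problems if and only if $N^2\lambda/\log N\to\infty$.

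At $\lambda=0$ we give a bound in which the smallest eigenvalue of the kernel matrix replaces the ridge. For hard thresholding on the circle, the ridgeless cost is $\mathrm{polylog}(N)/N$ for slowly decaying spectra. It is asymptotic to $6\sigma^2/N$ for the first-order Sobolev kernel, where $\sigma^2$ is the noise variance, and it does not vanish for the second-order one.

## 1. Introduction

Many kernel methods exempt some features from regularization. The intercept in ridge regression and the polynomial part of a smoothing spline are familiar examples (Wahba, 1990). Takhanov and Assylbekov (2026), cited below as [TA], study an arbitrary finite-dimensional space $\mathcal F$ of such features and call the method conditional KRR. They compare it with ordinary KRR for a fixed *residual kernel*. When the cost of conditioning is small, results about ordinary KRR transfer to the conditional method.

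The main theorem of [TA] gives the rate $N^{-1/2}$, with a constant of order $\lambda^{-4}$. For a target outside $\mathcal F$, this tends to zero only when $\lambda\gg N^{-1/8}$, which excludes the usual choices of the ridge. We determine the correct dependence on $N$ and $\lambda$.

Sections 2 and 3 fix the setting and write the difference between the two learners as a correction of rank $k$. Section 4 contains the main results:

- Theorem 4.1 is a high-probability bound for all $\lambda\ge0$.
- Theorem 4.2 isolates the leading term.
- Theorem 4.4 gives upper and lower bounds on the worst-case cost. For fixed $k$ they agree up to constants for every power law $\lambda=N^{-\alpha}$, and in general they differ by at most a factor of order $\log N$.

Section 5 applies these results to the test risk and to hard thresholding without a ridge. The proofs are in the appendices.

**Related work.** To our knowledge, the bound of [TA] is the only previous bound on the cost of conditioning. The closest other result is due to Bing and Wang (2026). For KRR with $d$ unpenalized linear features and $\lambda>0$, they prove an oracle inequality for the in-sample risk with an additional term $\sigma^2d/N$. We instead control the out-of-sample distance between two estimators, which behaves differently for small $\lambda$. Cheng and Shang (2015) derive joint asymptotics for partially linear models whose two components have separate covariates. The formula of Section 3 is the classical generalized least squares formula (Wahba, 1990). Its ridgeless form appears in Shen et al. (2023) and Yang and Shen (2024).

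Several of our tools are borrowed. Comparing empirical and population covariance operators is standard (Caponnetto and De Vito, 2007; Smale and Zhou, 2007). The leave-one-out method follows Zhang (2003) and Mourtada and Rosasco (2022), who apply it to the risk. We apply it to the remainder of a linearization, which avoids the small-perturbation condition of resolvent expansions such as that of Singh and Vijaykumar (2023). Vaškevičius and Zhivotovskiy (2023) use coupon collecting to force a logarithm for constrained least squares, and our last lower bound adapts that idea. That the kernel matrix can supply an implicit ridge is known from Liang and Rakhlin (2020). The weights in Appendix F are those of Bayes–Sard quadrature (Karvonen et al., 2018).

## 2. The residual kernel and the native space

Let $\mathcal X\subset\mathbb R^d$ be compact and let $P$ be a probability measure with support $\mathcal X$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P)$. Let $f_1,\dots,f_k$, $k\ge1$, be continuous and orthonormal. Put $\mathbf f=(f_1,\dots,f_k)^\top$ and let $\Pi_P$ be the orthogonal projection onto their span $\mathcal F$.

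Let $K$ be a continuous symmetric kernel that is conditionally positive definite with respect to $\mathcal F$. This means that $\sum_{i,j}\alpha_i\alpha_jK(x_i,x_j)\ge0$ whenever $\sum_i\alpha_i\mathbf f(x_i)=0$. We use two facts from [TA, Theorems 2.1 and 3.1].

1. The residual kernel $K_P=((I-\Pi_P)\otimes(I-\Pi_P))K$ is positive definite, and its RKHS $\mathcal H$ is orthogonal to $\mathcal F$ in $L_2(P)$.
2. The native space of $K$ is $\mathcal V=\mathcal F\oplus\mathcal H$. The seminorm of $g=g_\parallel+g_\perp$ is $|g|=\|g_\perp\|_{\mathcal H}$.

Let $K_P(x,y)=\sum_i\lambda_i\phi_i(x)\phi_i(y)$, with $\lambda_i>0$, be the Mercer expansion. Fix positive numbers
$$\kappa^2\ge\sup_xK_P(x,x),\qquad M\ge\sup_x\|\mathbf f(x)\|_2^2 .$$
Then $M\ge k$, and one may take $M=k\max_j\|f_j\|_\infty^2$. For $t>0$ put
$$D(t)=\sup_x\sum_i\frac{\lambda_i}{\lambda_i+t}\phi_i(x)^2\le\frac{\kappa^2}t,\qquad m_t=M+D(t).$$
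The letters $C,c_0$ and the symbols $\lesssim,\gtrsim$ refer to absolute positive constants unless we say otherwise.

## 3. The $\mathcal F$-conditional learner and a rank-$k$ formula

Let $f=f_\parallel+f_\perp\in\mathcal V$ with $|f|\le R$. We observe $Y_i=f(X_i)+\varepsilon_i$ for $i\le N$, where the $X_i$ are i.i.d. with law $P$. The noise is independent of the inputs, with mean zero and covariance $\sigma^2I_N$. We write $g(\mathbf X)=(g(X_i))_{i\le N}$, and $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ refer to the empirical measure.

Put $Y^\perp=f_\perp(\mathbf X)+\varepsilon$ and $\tau=N\lambda$. Conditional KRR outputs $\hat f$, and the $\mathcal F$-conditional learner outputs $f_\parallel+h$, where
$$\hat f=\arg\min_{g\in\mathcal V}\ \|Y-g(\mathbf X)\|_2^2+\tau|g|^2,\qquad h=\arg\min_{g\in\mathcal H}\ \|Y^\perp-g(\mathbf X)\|_2^2+\tau|g|^2 .$$
For $\lambda=0$ we take the interpolants of least seminorm. The cost of conditioning and its average over the noise are
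$$c_{\rm con}=\|\hat f-f_\parallel-h\|^2,\qquad \bar c=\mathbb E_\varepsilon[c_{\rm con}].$$

Let $F\in\mathbb R^{N\times k}$ have rows $\mathbf f(X_i)^\top$. Let $\mathbf K=[K_P(X_i,X_j)]$, and let $s_N$ be its smallest eigenvalue. When $\operatorname{rank}F=k$ and $\tau+s_N>0$, define
$$Q=(\mathbf K+\tau I)^{-1},\qquad A=F^\top QF,\qquad Sy=\sum_i(Qy)_iK_P(X_i,\cdot),\qquad q_a=a^\top\mathbf f-SFa .$$
Thus $h=SY^\perp$, and $q_a$ is the error that residual KRR makes when it tries to learn the feature $a^\top\mathbf f$. Define the symmetric matrix $B$ by $a^\top Ba=\|q_a\|^2$.

**Theorem 3.1.** *Suppose that $\operatorname{rank}F=k$ and $\tau+s_N>0$. Then*
$$\hat f-f_\parallel-h=q_\Delta,\qquad\Delta=A^{-1}F^\top QY^\perp .$$
*Let $d_0$ be this difference when $\varepsilon=0$. Then $\bar c=c_{\rm sig}+c_{\rm noise}$, where*
$$c_{\rm sig}=\|d_0\|^2,\qquad c_{\rm noise}=\sigma^2\operatorname{tr}\big(BA^{-1}F^\top Q^2FA^{-1}\big)\ \ge\ \sigma^2\operatorname{tr}\big((F^\top F)^{-1}\big).\tag{1}$$

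## 4. Sharp bounds on the cost of conditioning

Fix $\delta\in(0,1)$ and put $\ell=\log(4N/\delta)$. The upper bounds assume that $N$ and a number $\mu>0$ satisfy
$$N\ge20M\ell,\qquad N\ge20D(\mu)\ell.\tag{2}$$
For every kernel, the second condition holds with $\mu=\mu_0:=20\kappa^2\ell/N$. Spectral decay can permit a much smaller $\mu$. Define the event
$$\Omega=\big\{\|g\|^2\le2\|g\|_N^2+\mu|g|^2\ \text{ for all }g\in\mathcal V\big\}.$$
On $\Omega$ the matrix $F$ has rank $k$, so we do not need the almost sure rank assumption of [TA].

**Theorem 4.1.** *Under (2), $\mathbb P(\Omega)\ge1-\delta/10$, and the following hold.*

*(a) For each $\lambda\ge\mu$, with probability at least $1-\delta$,*
$$\bar c\le\frac kN\Big(2\sigma^2+20\kappa^2R^2\log\frac4\delta\Big).$$

*(b) On $\Omega$, for all $0\le\lambda\le\mu$ with $N\lambda+s_N>0$,*
$$c_{\rm noise}\le\frac{2\mu\,\sigma^2k}{N\lambda+s_N},\qquad c_{\rm sig}\le2\mu R^2 .$$

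For comparison, take $M=k\max_j\|f_j\|_\infty^2$. Theorem 4.2 of [TA] requires $N\ge M^2\log(2k/\delta)$ and gives
$$\bar c\le c_1\kappa^2R^2M\sqrt{\frac{\log(2k/\delta)}N}+\frac{c_2\sigma^2}N,$$
where $c_1$ and $c_2$ grow like $\lambda^{-4}$ as $\lambda\to0$. Part (a) improves the rate to $1/N$ and removes the dependence on $\lambda$. It also needs a sample size that is only linear in $M$, up to a logarithm.

To describe the leading term, let $\lambda>0$ and put
$$\rho=\frac{\kappa^2}{N\lambda},\qquad\nu=\max\{\lambda,\mu\},\qquad\theta=\frac{2\nu m_\nu}{N\lambda},\qquad r=\sum_i\frac\lambda{\lambda_i+\lambda}\langle f,\phi_i\rangle\phi_i .$$
The function $r$ is the part of $f$ that the ridge would remove even with infinite data. Since $\mu_0M\le\kappa^2$ and $tD(t)\le\kappa^2$,
$$\theta\le2M/N+4\rho\qquad\text{when }\mu=\mu_0.\tag{3}$$

**Theorem 4.2.** *Under (2), for every $\lambda>0$,*
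$$\mathbb E[1_\Omega\,c_{\rm noise}]\le(1+\theta)^2\frac{\sigma^2k}N,\qquad\mathbb E\Big[1_\Omega\Big\|d_0-\sum_{j=1}^k\langle r,f_j\rangle_Nf_j\Big\|^2\Big]\le36\,\theta^2\lambda R^2 .$$

**Corollary 4.3.** *Fix $P,K,\mathcal F,f,\sigma$ and let $N\to\infty$.*

*(a) If $\lambda>0$ is fixed, then $N\bar c$ converges in distribution to $\sigma^2k+\|Z\|_2^2$, where $Z\sim\mathcal N\big(0,\mathbb E[r(X)^2\mathbf f(X)\mathbf f(X)^\top]\big)$.*

*(b) If $\lambda\to0$ and $N\lambda\to\infty$, then $N\bar c\to\sigma^2k$ in probability.*

Thus $1/N$ is the exact rate for every fixed noisy problem with a fixed positive ridge. In particular, the slower decay that [TA] observed for one trigonometric kernel must be transient.

The worst case over problems is described by the function
$$\Psi(L)=\frac{\sigma^2k}N\,(1+\rho L)+\frac{R^2}N\Big(\min\{M\lambda,k\kappa^2\}+\kappa^2L\Big).$$

**Theorem 4.4.** *Let $\lambda>0$.*

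*(a) If $N\ge20M\ell$ and $\mu=\mu_0$, then every problem satisfies*
$$\mathbb E[1_\Omega\,\bar c]\le C\,\Psi\big(\min\{\rho,\ell\}\big).$$

*(b) Let $N,k,M,\kappa,R,\sigma,\lambda$ be given, with $M\ge2k$ and $N\ge CM\log(2N)$. There is a problem with these parameters, on a finite set $\mathcal X$, such that with probability at least $c_0$ we have $\operatorname{rank}F=k$ and*
$$\bar c\ge c_0\,\Psi\big(\log(1+\min\{\rho,N/k\})\big).$$

For fixed $\delta$, the two bounds match in all parameters when $\rho=O(1)$. They also match when $\rho$ and $N/k$ both exceed a fixed positive power of $N$. For fixed $k$, $M\ge2k$ and $\kappa,R,\sigma>0$, the worst-case cost at $\lambda=N^{-\alpha}$ therefore has the following exact order in probability:
$$\frac1N\quad\text{if }\alpha\le1,\qquad\qquad N^{\alpha-2}\log N\quad\text{if }\alpha>1 .$$

For an arbitrary sequence $\lambda_N>0$, the cost tends to zero in probability, uniformly over these problems, **if and only if** $N^2\lambda_N/\log N\to\infty$. Sufficiency follows from (a) with $\delta=1/N$. For necessity, suppose the ratio is bounded along a subsequence. There $\rho$ is at least of order $N/\log N$, so the bound in (b) stays away from zero.

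## 5. Applications of Theorems 4.1 and 4.2

### 5.1. The expected test risk

The test risks of the two learners differ by $\bar c$ plus a cross term. Cauchy–Schwarz alone bounds that term only by a multiple of $\sqrt{\bar c}$. In fact it is also $O(1/N)$.

**Theorem 5.1.** *Under (2), for every $\lambda\ge\mu$,*
$$\mathbb E\Big[1_\Omega\,\Big|\,\mathbb E_\varepsilon\|\hat f-f\|^2-\mathbb E_\varepsilon\|h-f_\perp\|^2\Big|\Big]\le C\,\frac{\sigma^2k+(M\lambda+\kappa^2)R^2}N .$$

### 5.2. Hard thresholding without a ridge

Let $P$ be uniform on the circle $\mathbb R/\mathbb Z$, and let
$$K(x,y)=1+\sum_{j\ge1}a_j\cos2\pi j(x-y),$$
where the $a_j$ are positive, nonincreasing and summable. Let $\mathcal F$ consist of the trigonometric polynomials of degree at most $j_0$, so that $k=M=2j_0+1$.

The synthetic experiments of [TA] use $a_j=j^{-2s}$. For $s>1/2$ we have $D(t)=O(t^{-1/(2s)})$, so Theorem 4.1(a) applies down to $\lambda$ of order $(\ell/N)^{2s}$. At $\lambda=0$ the labels are memorized exactly, and the answer depends on the spectrum.

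**Theorem 5.2.** *Let $\lambda=0$.*

*(a) Suppose that $a_j\asymp1/(j\log^\alpha(j+1))$ with $\alpha>1$, and that $N\ge20k\ell$. With probability at least $1-\delta$,*
$$\bar c\le C_K\,\frac{\sigma^2k\,\ell^{1+\alpha}+R^2\ell}N,$$
*where $C_K$ depends only on $K$.*

*(b) If $a_j=j^{-2}$ and $j_0=0$, then $N\bar c\to6\sigma^2$ in probability.*

*(c) If $a_j=j^{-4}$ and $j_0=0$, then $\liminf_{N\to\infty}\mathbb P(\bar c\ge T\sigma^2)>0$ for every $T>0$.*

Part (a) covers the spectra for which [TA] discuss benign overfitting. Part (c) shows that the reduction to the residual kernel can fail at $\lambda=0$, even for a fixed standard kernel and a single unpenalized intercept.

## 6. Conclusions and open problems

Conditioning on $k$ features costs $O(k/N)$ down to $\lambda\asymp1/N$. In the worst case, the reduction to ordinary KRR breaks down at $\lambda\asymp N^{-2}\log N$. Below that level its validity depends on the kernel.

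Two questions remain. First, we have not closed the gap between $\min\{\rho,\log N\}$ and $\log(1+\min\{\rho,N/k\})$ in Theorem 4.4. For fixed $k$ it matters only when $\rho\to\infty$ and $\rho=N^{o(1)}$. Second, we have not determined the smoothness $s$ at which the ridgeless cost stops vanishing.

## A. Proof of Theorem 3.1

For $\tau>0$, the minimum of $\|y-g(\mathbf X)\|_2^2+\tau|g|^2$ over $\mathcal H$ is attained at $Sy$ and equals $\tau y^\top Qy$. For $\tau=0$, the least-norm interpolant is $Sy$, and $|Sy|^2=y^\top Qy$. Using $f_\perp$ as a competitor gives, in both cases,
$$f_\perp(\mathbf X)^\top Qf_\perp(\mathbf X)\le R^2.\tag{4}$$

Now fit labels $y$ over $\mathcal V$, minimizing over the $\mathcal H$-component first. The coefficient vector $a$ of the $\mathcal F$-component then minimizes $(y-Fa)^\top Q(y-Fa)$. Hence the fit is
$$a^\top\mathbf f+S(y-Fa)=Sy+q_a,\qquad a=A^{-1}F^\top Qy.\tag{5}$$
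If $f_\parallel=u^\top\mathbf f$ and $y=Fu+Y^\perp$, then $a=u+\Delta$ and the fit is $f_\parallel+h+q_\Delta$.

Averaging $\Delta^\top B\Delta$ over the noise gives the equalities in (1). For the inequality, note that $B\succeq I$ because $\mathcal H\perp\mathcal F$. The matrix $G=A^{-1}F^\top Q$ satisfies $GF=I$, so
$$GG^\top\succeq GF(F^\top F)^{-1}F^\top G^\top=(F^\top F)^{-1}.\qquad\blacksquare$$

We record some identities for later use. From $\mathbf KQ=I-\tau Q$ we get
$$q_a(\mathbf X)=\tau QFa,\qquad|q_a|^2+\tau\|QFa\|_2^2=a^\top Aa.\tag{6}$$
For a sample of size $n$, always with $\tau=N\lambda$, define
$$J_n(g,\psi)=\sum_{i\le n}g(X_i)\psi(X_i)+\tau\langle g_\perp,\psi_\perp\rangle_{\mathcal H},\qquad J_n(g)=J_n(g,g).$$
By (6) and the reproducing property,
$$J_N(q_a,g)=0\ \text{ for }g\in\mathcal H,\qquad J_N(q_a)=\tau a^\top Aa.\tag{7}$$

## B. Proof of Theorem 4.1

We use two published inequalities.

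**Matrix Bernstein** (Tropp, 2015, Theorem 7.7.1). Let $Z_i$ be independent centered symmetric matrices with $Z_i\preceq LI$ and $\sum_i\mathbb EZ_i^2\preceq V$. Put $v=\|V\|_{\rm op}$. For $t\ge\sqrt v+L/3$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iZ_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}v\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).$$

**Vector Bernstein** (Smale and Zhou, 2007, Lemma 2). Let $W_1,\dots,W_N$ be i.i.d. in a Hilbert space, with norm at most $L$ and mean squared norm at most $v$. With probability at least $1-\delta'$, their average is within distance
$$\frac{2L\log(2/\delta')}N+\sqrt{\frac{2v\log(2/\delta')}N}$$
of their mean.

### B.1. Comparison of norms

For $t>0$, equip $\mathcal V$ with the Hilbert norm $\|g\|_t^2=\|g\|^2+t|g|^2$. The functions $f_j$ and $\sqrt{\lambda_i/(\lambda_i+t)}\,\phi_i$ form an orthonormal basis. Evaluation at $x$ is therefore represented by a vector $z_x$ with
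$$\|z_x\|_t^2\le\|\mathbf f(x)\|_2^2+D(t)\le m_t.\tag{8}$$

**Lemma B.1.** *Under (2), $\mathbb P(\Omega)\ge1-\delta/10$.*

*Proof.* Take $t=\mu$ and let $T=\mathbb E[z_X\otimes z_X]$. Since $\langle g,Tg\rangle_\mu=\|g\|^2$ and $k\ge1$, we have $\|T\|_{\rm op}=1$. Also $\operatorname{tr}T\le m_\mu\le N/(10\ell)$.

Put $Z_i=(T-z_{X_i}\otimes z_{X_i})/N$. The event $\Omega$ says exactly that $\sum_iZ_i\preceq I/2$. We have $Z_i\preceq I/N$ and $\sum_i\mathbb EZ_i^2\preceq(m_\mu/N)T$.

These bounds persist when we restrict to the span of finitely many basis vectors, including all the $f_j$. On such a span, matrix Bernstein at level $1/2$ bounds the failure probability by
$$4m_\mu\exp\Big(-\frac{N/8}{m_\mu+1/6}\Big)\le4m_\mu\exp\Big(-\frac{3N}{28m_\mu}\Big)\le\frac{4N}{10}e^{-\ell}=\frac\delta{10}.$$
As the span grows, the corresponding good events decrease to $\Omega$. $\blacksquare$

For $\lambda>0$, on $\Omega$ we have $\|g\|_\nu^2\le2\|g\|_N^2+2\nu|g|^2$. Together with (8), this gives
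$$\|g\|_\nu^2\le\frac\theta{m_\nu}J_N(g),\qquad g(x)^2\le\theta J_N(g)\qquad(g\in\mathcal V,\ x\in\mathcal X).\tag{9}$$
If $\lambda\ge\mu$, then $\nu=\lambda$ and $\theta/m_\nu=2/N$.

### B.2. The noiseless normal equations

Let $\lambda>0$ and $f_\lambda=f_\perp-r$. Expanding in the $\phi_i$ and using $4\lambda\lambda_i\le(\lambda+\lambda_i)^2$, we obtain
$$\|r\|^2\le\lambda R^2/4,\qquad\|r\|_\infty\le\kappa R,\qquad\langle r,g\rangle=\lambda\langle f_\lambda,g_\perp\rangle_{\mathcal H}\quad(g\in\mathcal V).\tag{10}$$

Let $\mathcal W$ be $\mathcal V$ or $\mathcal H$. Let $\hat g_n$ be the fit over $\mathcal W$ to the labels $f_\perp(X_i)$, $i\le n$, with penalty $\tau|g|^2$. Let $z_x\in\mathcal W$ now represent evaluation on $(\mathcal W,\|\cdot\|_\lambda)$, and put
$$\xi_i=r(X_i)z_{X_i}-\mathbb E[r(X)z_X],\qquad\zeta_n=\frac1N\sum_{i\le n}\xi_i .$$
The normal equations and (10) give, for $g\in\mathcal W$,
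$$J_n(\hat g_n-f_\lambda,g)=\sum_{i\le n}r(X_i)g(X_i)-N\langle r,g\rangle=N\langle\zeta_n,g\rangle_\lambda+(n-N)\langle r,g\rangle.\tag{11}$$
Indicating the space by a superscript, we also have
$$d_0=\hat g_N^{\mathcal V}-\hat g_N^{\mathcal H},\qquad\zeta_N^{\mathcal V}-\zeta_N^{\mathcal H}=\sum_j\langle r,f_j\rangle_Nf_j.\tag{12}$$

### B.3. Final steps of the proof

On $\Omega$, identity (6) gives
$$\|q_a\|^2\le2\lambda\tau\|QFa\|_2^2+\mu|q_a|^2\le2\nu\,a^\top Aa .$$
Thus $B\preceq2\nu A$. This also holds at $\lambda=0$, with $\nu=\mu$. Since $Q^2\preceq Q/(\tau+s_N)$,
$$c_{\rm noise}\le\frac{\sigma^2\operatorname{tr}(BA^{-1})}{\tau+s_N}\le\frac{2\nu\sigma^2k}{\tau+s_N}.\tag{13}$$
The matrix $Q^{1/2}FA^{-1}F^\top Q^{1/2}$ is an orthogonal projection. Hence, when $\varepsilon=0$, inequality (4) gives $\Delta^\top A\Delta\le R^2$, and so $c_{\rm sig}\le2\nu R^2$. This proves (b) and the noise term of (a).

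Now let $\lambda\ge\mu$ and $\mathcal W=\mathcal V$. By (7), $d_0$ is $J_N$-orthogonal to $\hat g_N^{\mathcal H}-f_\lambda\in\mathcal H$. Thus (11) and (12) give $J_N(d_0)=N\langle\zeta_N,d_0\rangle_\lambda$. By (9), on $\Omega$,
$$c_{\rm sig}\le\|d_0\|_\lambda^2\le4\|\zeta_N\|_\lambda^2.\tag{14}$$
By (8) and (10), $\|r(X)z_X\|_\lambda\le\kappa R\sqrt{m_\lambda}$ and
$$\mathbb E\|r(X)z_X\|_\lambda^2\le k\|r\|_\infty^2+\frac{\kappa^2}\lambda\|r\|^2\le\tfrac54k\kappa^2R^2.\tag{15}$$
Apply vector Bernstein with $\delta'=\delta/2$, and use $m_\lambda\log(4/\delta)\le N/10$. With probability at least $1-\delta/2$,
$$\|\zeta_N\|_\lambda^2\le\Big(\frac2{\sqrt{10}}+\sqrt{\frac52}\Big)^2\,\frac{k\kappa^2R^2\log(4/\delta)}N\le\frac{5k\kappa^2R^2\log(4/\delta)}N .$$
Together with (14) and Lemma B.1, this proves (a). $\blacksquare$

## C. Proof of Theorem 4.2 and Corollary 4.3

Put $n=N+1$ and draw one more independent input $X_n$. For $\mathcal W\in\{\mathcal V,\mathcal H\}$, define on $\Omega$
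$$p_{\mathcal W}(x)=\sup_{0\ne g\in\mathcal W}\frac{g(x)^2}{J_N(g)} .$$
By (9), $p_{\mathcal W}\le\theta$. We use the standard leave-one-out identity.

**Lemma C.1.** *On $\Omega$, the fits $\hat g_N,\hat g_n\in\mathcal W$ to arbitrary labels $y_i$ satisfy*
$$y_n-\hat g_N(X_n)=\big(1+p_{\mathcal W}(X_n)\big)\big(y_n-\hat g_n(X_n)\big).$$

*Proof.* Up to a constant, the objective for $n$ points is $J_N(g-\hat g_N)+(y_n-g(X_n))^2$. So $\hat g_n-\hat g_N$ equals $y_n-\hat g_n(X_n)$ times the $J_N$-representer of evaluation at $X_n$. That representer takes the value $p_{\mathcal W}(X_n)$ at $X_n$. $\blacksquare$

### C.1. The noise term

By (7), the functions $q_a$ form the $J_N$-orthogonal complement of $\mathcal H$ in $\mathcal V$. Writing $q_a(x)=a^\top\mathbf q(x)$, we get
$$p_{\mathcal V}(x)-p_{\mathcal H}(x)=\mathbf q(x)^\top(\tau A)^{-1}\mathbf q(x).$$
The integral of the right side is $\operatorname{tr}(BA^{-1})/\tau$. Hence (13) yields $c_{\rm noise}\le\sigma^2\int(p_{\mathcal V}-p_{\mathcal H})\,dP$.

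Form $F,Q,A$ from all $n$ points. Put $\Gamma=\tau QFA^{-1}F^\top Q$ if this $F$ has rank $k$, and $\Gamma=0$ otherwise. Then $\Gamma\succeq0$, and $\operatorname{tr}\Gamma\le k$ because $\tau Q^2\preceq Q$. By exchangeability, $\mathbb E\Gamma_{nn}\le k/n$.

By (5) and (6), $\Gamma$ is the difference of the two matrices that map labels to fitted values. On $\Omega$, Lemma C.1 therefore gives
$$\Gamma_{nn}=\Big(\frac{p_{\mathcal V}}{1+p_{\mathcal V}}-\frac{p_{\mathcal H}}{1+p_{\mathcal H}}\Big)(X_n)\ge\frac{(p_{\mathcal V}-p_{\mathcal H})(X_n)}{(1+\theta)^2}.$$
Taking expectations proves the first inequality of the theorem.

### C.2. Linearization of the noiseless fit

**Lemma C.2.** *In the notation of Section B.2, for both choices of $\mathcal W$,*
$$\mathbb E\big[1_\Omega\|\hat g_N-f_\lambda-\zeta_N\|^2\big]\le9\theta^2\lambda R^2 .$$

*Proof.* The function $t\mapsto tm_t$ is increasing, so $\theta\ge2m_\lambda/N\ge2/N$. The vector $\mathbb E[r(X)z_X]$ represents $g\mapsto\langle r,g\rangle$, so its $\|\cdot\|_\lambda$-norm is at most $\|r\|$. Also $z_x(x)\le m_\lambda$. These facts give
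$$\mathbb E\|\xi_1\|^2\le m_\lambda\|r\|^2,\qquad\big(\mathbb E\,\xi_1(X_1)^2\big)^{1/2}\le(m_\lambda+1)\|r\|\le N\theta\|r\|.\tag{16}$$

Let $\Omega^+$ be the event that $\|g\|_\nu^2\le(\theta/m_\nu)J_n(g)$ for all $g\in\mathcal V$. It is symmetric in the $n$ inputs, and it contains $\Omega$ by (9). On $\Omega^+$ put $w=\hat g_n-f_\lambda-\zeta_n$.

Subtract $J_n(\zeta_n,g)$ from (11). The penalty terms cancel, and we obtain
$$J_n(w,g)=\langle r,g\rangle+N\langle\zeta_n,g\rangle-\sum_{i\le n}\zeta_n(X_i)g(X_i).$$
Each index $j\le n$ has exactly $N$ partners $i\ne j$. We may therefore rewrite this as
$$J_n(w,g)=\langle r,g\rangle-\frac1NU(g)-\frac1N\sum_{i\le n}\xi_i(X_i)g(X_i),\tag{17}$$
where
$$U=\sum_{i\ne j}U_{ij},\qquad U_{ij}(g)=\xi_j(X_i)g(X_i)-\langle\xi_j,g\rangle .$$

Let $\|\cdot\|_*$ be the Hilbert norm dual to $\|\cdot\|_\nu$. The functional $U_{ij}$ has conditional mean zero given $X_i$, and also given $X_j$. Terms belonging to different unordered pairs are thus uncorrelated. By (8) and (16), $\mathbb E\|U_{ij}\|_*^2\le m_\nu m_\lambda\|r\|^2$. Consequently,
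$$\mathbb E\|U\|_*^2=\sum_{i<j}\mathbb E\|U_{ij}+U_{ji}\|_*^2\le2nNm_\nu m_\lambda\|r\|^2 .$$

Take $g=w$ in (17) and apply Cauchy–Schwarz. On $\Omega^+$,
$$\sqrt{\frac{J_n(w)}n}\le\sqrt{\frac\theta{nm_\nu}}\,\|r\|+\sqrt{\frac\theta{nm_\nu}}\,\frac{\|U\|_*}N+\frac1N\Big(\frac1n\sum_{i\le n}\xi_i(X_i)^2\Big)^{1/2}.$$
By the preceding estimates, each of the three terms has root mean square at most $\theta\|r\|$. Exchangeability now gives
$$\mathbb E[1_{\Omega^+}w(X_n)^2]\le\frac1n\,\mathbb E[1_{\Omega^+}J_n(w)]\le9\theta^2\|r\|^2.\tag{18}$$
Comparing the objective at $\hat g_n$ with its value at $f_\perp$ gives $\sum_{i\le n}(f_\perp-\hat g_n)(X_i)^2\le\tau R^2$. By exchangeability again,
$$\mathbb E[1_{\Omega^+}(f_\perp-\hat g_n)(X_n)^2]\le\lambda R^2.\tag{19}$$

Finally, Lemma C.1 shows that on $\Omega$,
$$(\hat g_N-f_\lambda-\zeta_N)(X_n)=w(X_n)+\frac{\xi_n(X_n)}N-p_{\mathcal W}(X_n)\,(f_\perp-\hat g_n)(X_n).$$
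By (16), (18) and (19), the right side multiplied by $1_\Omega$ has root mean square at most $4\theta\|r\|+\theta\sqrt\lambda R$. By (10), this is at most $3\theta\sqrt\lambda R$. The lemma follows because $X_n$ is independent of $\Omega$, $\hat g_N$ and $\zeta_N$. $\blacksquare$

### C.3. Final steps of the proof

Apply Lemma C.2 to both spaces, then use (12) and the triangle inequality. This proves the second inequality of Theorem 4.2. $\blacksquare$

For Corollary 4.3, take $\delta=1/N$ and $\mu=\mu_0$. In both cases $\mathbb P(\Omega)\to1$. By (3), $\theta\to0$ and
$$N\theta^2\lambda\le8M^2\lambda/N+32\kappa^2\rho\to0.$$

Put $W_N=N1_\Omega c_{\rm noise}\ge0$. By (1) and the law of large numbers, the bounded variable $(\sigma^2k-W_N)_+$ tends to zero in probability. Theorem 4.2 gives $\limsup\mathbb EW_N\le\sigma^2k$. Hence $W_N\to\sigma^2k$ in $L_1$.

Theorem 4.2 also gives
$$\sqrt{Nc_{\rm sig}}=\Big\|N^{-1/2}\sum_ir(X_i)\mathbf f(X_i)\Big\|_2+o_{\mathbb P}(1).$$
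The summands are centered because $r\perp\mathcal F$. The central limit theorem proves (a). In case (b), the normalized sum has second moment at most $M\lambda R^2/4\to0$. $\blacksquare$

## D. Proof of Theorem 4.4

### D.1. The upper bound

If $\rho>\ell$, then $\lambda<\mu_0$. On $\Omega$, Theorem 4.1(b) gives
$$\bar c\le40\ell\,(\rho\sigma^2k+\kappa^2R^2)/N\le40\Psi(\ell).$$

Now let $\rho\le\ell$. Theorem 4.2 and (3) give $\mathbb E[1_\Omega c_{\rm noise}]\lesssim(1+\rho^2)\sigma^2k/N$ and
$$\mathbb E[1_\Omega c_{\rm sig}]\le\frac{2M\|r\|^2}N+72\theta^2\lambda R^2\lesssim\frac{R^2}N(M\lambda+\kappa^2\rho).$$
This suffices if $M\lambda\le k\kappa^2$. Otherwise $\lambda>\kappa^2/M\ge\mu_0$, and (14) and (15) give $\mathbb E[1_\Omega c_{\rm sig}]\le5k\kappa^2R^2/N$. This proves (a).

### D.2. The two basic lower bounds

Put $\Lambda=\min\{\rho,N/k\}$ and $L=\log(1+\Lambda)$. Since $\Psi(L)$ is a sum of four terms, it suffices to attain each term by some problem.

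In each construction we specify a finite-dimensional Hilbert space $\mathcal H\perp\mathcal F$ and let $K$ be its reproducing kernel, so that $K_P=K$. The features have disjoint supports, called blocks, each of mass at least $1/M$. Hence $\operatorname{rank}F<k$ has probability at most $ke^{-N/M}\le0.01$ when $C$ is large. We discard this event.

**The term $\sigma^2k/N$.** We have $\mathbb E\operatorname{tr}(F^\top F)=Nk$. By (1) and Markov's inequality, any of the constructions satisfies
$$c_{\rm noise}\ge\frac{\sigma^2k^2}{\operatorname{tr}(F^\top F)}\ge\frac{\sigma^2k}{2N}$$
with probability at least $0.49$.

**The term $R^2\min\{M\lambda,k\kappa^2\}/N$.** Block $j$ consists of two points $(j,\pm)$, each of mass $1/(2M)$, and $f_j$ is $\sqrt M$ times its indicator. The remaining mass lies on one point where all functions vanish. Put
$$\gamma^2=\min\{\kappa^2,M\lambda/k\},\qquad g(j,\pm)=\pm\gamma,\qquad K=g\otimes g,\qquad f=Rg.$$

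Let $n_j$ be the number of samples in block $j$, let $\bar s_j$ be their average sign, and let $n=\sum_jn_j$. With probability at least $1/2$ we have $n\le2Nk/M$, and then $n\gamma^2\le2\tau$.

Write the $\mathcal H$-component of the noiseless fit as $(R-\beta)g$. Its $\mathcal F$-component equals $\beta\gamma\bar s_j$ on block $j$. The number $\beta$ minimizes $b\beta^2+\tau(R-\beta)^2$ for some $0\le b\le n\gamma^2$, so $\beta\ge R/3$. Therefore
$$c_{\rm sig}\ge\frac{R^2\gamma^2}{9M}\sum_j\bar s_j^2 .$$

Given the counts, the sum has mean $\sum_j1/n_j\ge k^2/n\ge kM/(2N)$. Its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $1/12$. In that case $c_{\rm sig}\ge R^2k\gamma^2/(36N)$, as required.

Let $\Lambda_0$ be a large absolute constant, determined in Section D.4. We take $C$ large enough that $N/k\ge\Lambda_0$.

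### D.3. The terms containing $L$ when $\Lambda<\Lambda_0$

Here $\rho=\Lambda$ and $L\le\rho$, so $\sigma^2k\rho L/N\lesssim\sigma^2k/N$. If $k\lambda>\kappa^2/2$, then also $\kappa^2L\lesssim\min\{M\lambda,k\kappa^2\}$, and we are done. Assume that $k\lambda\le\kappa^2/2$.

Take $k$ blocks of mass $1/k$, with their normalized indicators as features. All blocks except the first are single points on which $\mathcal H$ vanishes. The first has a point $a$ of mass $1/(2k)$. Its remaining mass is spread equally over points $(j,\pm)$ with $j\le10N^2$. The space $\mathcal H$ consists of the functions
$$g(a)=\alpha,\qquad g(j,\pm)=-\alpha\pm g_j,\qquad|g|^2=\frac{\alpha^2}{k\lambda}+\frac2{\kappa^2}\sum_jg_j^2 .$$
Then $\mathcal H\perp\mathcal F$ and $K(x,x)\le k\lambda+\kappa^2/2\le\kappa^2$. The target has $\alpha=\alpha_0:=R\sqrt{k\lambda}$ and all $g_j=0$.

Let $n_a$ and $n'$ count the samples at $a$ and in the rest of the first block. With probability at least $\frac12-\frac14-\frac1{20}$, we have $n_a\ge n'$ and $n_a+n'\le4N/k$, and no index $j$ occurs twice.

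On this event, minimize the noiseless objective over the $g_j$. Let $u$ be the value of the $\mathcal F$-component on the first block, and put $\beta=\alpha_0-\alpha$ and $\omega=2/(2+\rho)$. What remains is
$$n_a(u-\beta)^2+\omega n'(u+\beta)^2+\frac Nk(\alpha_0-\beta)^2 .$$
Minimizing over $u$ turns the first two terms into $b\beta^2$ with $0\le b\le4N/k$. Hence $\beta\ge\alpha_0/5$, and
$$u=\beta\,\frac{n_a-\omega n'}{n_a+\omega n'}\ge\frac{\alpha_0}5\cdot\frac\rho{4+\rho}.$$
Thus $c_{\rm sig}\ge u^2/k\gtrsim R^2\lambda\rho^2\ge R^2\kappa^2L/N$.

### D.4. The terms containing $L$ when $\Lambda\ge\Lambda_0$

This construction makes residual KRR fit a feature by taking large values at points missing from the sample. Put
$$n=\frac N{4k},\qquad d=\Big\lceil\frac{8n}{\log\Lambda}\Big\rceil,\qquad t=\frac{2n}d,\qquad p=\Big(1-\frac tN\Big)^N,\qquad\eta=\sqrt{\frac{24}{t\rho p}}.$$
Then $\frac18\log\Lambda\le t\le\frac14\log\Lambda$ and $p\ge e^{-2t}\ge\Lambda^{-1/2}$. So $n$, $dp$ and $\rho p$ are as large as we wish when $\Lambda_0$ is large. In particular, we may assume $\eta\le1/2$.

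**The problem.** There are $k$ identical blocks. Each has two points $a,b$ of mass $1/(4k)$ each, and points $1,\dots,d$ of mass $1/(2kd)=t/N$ each. Its feature is the normalization of the function $e$ given by
$$e(a)=e(b)=1,\qquad e(j)=-\eta .$$
Thus $\|\mathbf f(x)\|_2^2\le2k\le M$. The space $\mathcal H$ is the orthogonal sum, over the blocks, of the spaces of functions
$$g(a)=\alpha+\frac{2\eta}d\sum_jg_j,\qquad g(b)=-\alpha,\qquad g(j)=g_j,\qquad|g|^2=\frac{\alpha^2}{4k\lambda}+\frac1{\kappa^2}\sum_jg_j^2 .$$
Each such $g$ satisfies $\langle g,e\rangle=0$. We have $K(j,j)=\kappa^2$. Since $4k\lambda\le4\kappa^2/\Lambda^2$, we also have
$$K(b,b)\le K(a,a)=4k\lambda+4\eta^2\kappa^2/d\le\kappa^2.$$
The target has $\alpha=R\sqrt{4k\lambda}$ in the first block, and all its other coordinates are zero.

**Good blocks.** Let $n_x$ be the number of samples at $x$. Let $m$ be the number of points $j\le d$ of a given block with $n_j=0$. Call the block good if it contains at most $8n$ samples and
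$$n_a,n_b\in[n/2,2n],\qquad m\in[dp/2,2dp].$$
The events $\{n_j=0\}$ are pairwise negatively correlated, so $\operatorname{Var}m\le\mathbb Em=dp$. By Chebyshev's inequality, each block is good with probability at least $0.9$ when $\Lambda_0$ is large. By Markov's inequality, with probability at least $0.7$ the first block and at least half of all blocks are good.

**The fit of the feature.** Both learners act separately on each block. Fix a good block. Let $(\alpha,g_j)$ be the coordinates of $Se(\mathbf X)$, and put $q=e-Se(\mathbf X)$. These coordinates minimize
$$\sum_xn_xq(x)^2+n\alpha^2+\rho^{-1}\sum_jg_j^2 .$$
The first-order conditions are
$$n\alpha=n_aq(a)-n_bq(b),\qquad g_j=\frac{2\eta n_aq(a)/d-\eta n_j}{n_j+1/\rho}.\tag{20}$$
Substituting the second one gives $q(a)=(1+W-\alpha)/(1+Z)$, where
$$W=\frac{2\eta^2}d\sum_j\frac{n_j}{n_j+1/\rho}\in[0,\tfrac12],\qquad Z=\frac{4\eta^2n_a}{d^2}\sum_j\frac1{n_j+1/\rho}.$$
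The last sum lies in $[\rho m,\rho m+d]\subset[\rho dp/2,\,3\rho dp]$, and $n_a/d\in[t/4,t]$. Hence $12\le Z\le288$.

Since $q(b)=1+\alpha$, the first condition in (20) gives
$$-\alpha=\frac{n_b-n_a(1+W)/(1+Z)}{n+n_b+n_a/(1+Z)}\ge\frac{n/4}{4n}=\frac1{16}.$$
It follows that $q(a)\ge1/289$. At each unsampled point $j$ we therefore have $-q(j)\ge g_j\gtrsim\eta\rho t$. Consequently,
$$\|q\|^2\gtrsim\frac m{kd}\,\eta^2\rho^2t^2\gtrsim\frac{\rho t}k .$$

**The cost.** By Theorem 3.1, (6) and (7), the two learners differ on this block by
$$q\cdot\frac{\sum_iq(X_i)Y_i^\perp}{J_N(q)},\qquad\text{where }J_N(q)\le J_N(e)\le8n .$$
The block contributes at least $\sigma^2\|q\|^2n_aq(a)^2/(8n)^2\gtrsim\sigma^2\rho t/N$ to $c_{\rm noise}$. Summing over the good blocks gives $c_{\rm noise}\gtrsim\sigma^2k\rho L/N$.

In the first block, (20) gives $\sum_iq(X_i)f(X_i)=R\sqrt{4k\lambda}\,n\alpha$. Since $|\alpha|\ge1/16$,
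$$c_{\rm sig}\gtrsim R^2k\lambda\|q\|^2\gtrsim R^2\lambda\rho t\gtrsim\frac{R^2\kappa^2L}N .$$
All four terms of $\Psi(L)$ have now been attained. $\blacksquare$

## E. Proof of Theorem 5.1

Work on $\Omega$. Write $q_\Delta=d_0+d_\varepsilon$ and $h-f_\perp=e_0+S\varepsilon$, where $e_0=Sf_\perp(\mathbf X)-f_\perp$. The difference of the two risks is
$$\bar c+2\langle d_0,e_0\rangle+2\,\mathbb E_\varepsilon\langle d_\varepsilon,S\varepsilon\rangle .$$
Since $\lambda\ge\mu$, we have $\theta=2m_\lambda/N\le1/5$ and $\theta\lambda\le2(M\lambda+\kappa^2)/N$.

For the first term, (13) and Theorem 4.2 give
$$\mathbb E[1_\Omega\bar c]\le\frac{2\sigma^2k}N+\frac{M\lambda R^2}{2N}+72\theta^2\lambda R^2 .$$

For the second term, the noiseless objective over $\mathcal H$ equals $\tau R^2$ at $f_\perp$, where it exceeds its nonnegative minimum by $J_N(e_0)$. So (9) gives $\|e_0\|^2\le2\lambda R^2$. Because $e_0\perp\mathcal F$, Theorem 4.2 yields
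$$\mathbb E[1_\Omega|\langle d_0,e_0\rangle|]\le6\sqrt2\,\theta\lambda R^2 .$$

For the third term, let $\Pi$ be the orthogonal projection onto the $k$-dimensional column space of $QF$. The function $d_\varepsilon$ is linear in $\Pi\varepsilon$, which is uncorrelated with $(I-\Pi)\varepsilon$. We may thus replace $S\varepsilon$ by $S\Pi\varepsilon$. By (9),
$$\|Sy\|^2\le\frac2NJ_N(Sy)=\frac2Ny^\top\mathbf KQy\le\frac2N\|y\|_2^2 .$$
Cauchy–Schwarz and (13) now give $|\mathbb E_\varepsilon\langle d_\varepsilon,S\varepsilon\rangle|\le2\sigma^2k/N$. Adding the three bounds proves the theorem. $\blacksquare$

## F. Proof of Theorem 5.2

### F.1. Slowly decaying spectra

Suppose that the inputs are pairwise at circular distance at least $\gamma$. For two distinct inputs, the geometric sum $\sum_{j=n+1}^{2n}e^{2\pi\mathrm ij(X_i-X_{i'})}$ has modulus at most $1/(2\gamma)$. For $n\ge\max\{j_0,N/\gamma\}$ and $y\in\mathbb R^N$, it follows that
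$$y^\top\mathbf Ky\ge a_{2n}\sum_{j=n+1}^{2n}\Big|\sum_iy_ie^{2\pi\mathrm ijX_i}\Big|^2\ge a_{2n}\Big(n-\frac N{2\gamma}\Big)\|y\|_2^2\ge\frac{na_{2n}}2\|y\|_2^2 .$$
In particular, $s_N>0$ almost surely in all three parts of the theorem.

By a union bound, the separation $\gamma=\delta/(2N^2)$ holds with probability at least $1-\delta/2$. Take $n=\lceil2N^3/\delta\rceil$. Under the hypothesis of (a), we get $s_N\ge\ell^{-\alpha}/C_K$. Theorem 4.1(b), with $\mu=\mu_0$ and $\kappa^2=\sum_ja_j$, proves (a).

### F.2. The first-order Sobolev kernel

Let $a_j=j^{-2s}$ with $s\in\{1,2\}$, and let $j_0=0$. By Parseval's identity, $|g|^2$ is a constant multiple of $\int(g^{(s)})^2$. Define weights $w_i$, depending only on the inputs, by $\int\hat f=\sum_iw_iY_i$. Put $q=1-S\mathbf 1$. This function has the least seminorm among those that have mean one and vanish at the inputs. Theorem 3.1 gives
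$$c_{\rm noise}=\sigma^2\|q\|^2\sum_iw_i^2,\qquad\|q\|\ge1.\tag{21}$$

List the inputs in cyclic order as $x_i$, starting from $X_1$, and let $G_i$ be the gap from $x_i$ to $x_{i+1}$. We may write $G_i=E_i/\Sigma$, where the $E_i$ are independent standard exponential variables and $\Sigma=\sum_iE_i$.

For $s=1$ the interpolant is piecewise linear, so $w_i=(G_{i-1}+G_i)/2$. The function $q$ has the same constant second derivative on every gap. Thus $q(x_i+t)$ is a common multiple of $t(G_i-t)$. The law of large numbers gives, in probability,
$$N\sum_iw_i^2\to\frac{\mathbb E(E_1+E_2)^2}4=\frac32,\qquad\|q\|^2=\frac{\sum_iG_i^5/30}{\big(\sum_iG_i^3/6\big)^2}\to\frac{5!/30}{(3!/6)^2}=4 .$$
Theorem 4.1(b), with $\delta=1/N$ and $\mu\asymp(\ell/N)^2$, gives $Nc_{\rm sig}\to0$ in probability. This proves (b).

### F.3. The second-order Sobolev kernel

We show that the closest pair of inputs can create a weight of order one. Let $(v_i)$ solve the cyclic, strictly diagonally dominant system
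$$G_{i-1}v_{i-1}+2(G_{i-1}+G_i)v_i+G_iv_{i+1}=\frac{G_{i-1}^3+G_i^3}4.\tag{22}$$
This is the classical three-moment equation. Let $\psi$ be continuous, vanish at the inputs and satisfy
$$\psi''(x_i+t)=v_i+(v_{i+1}-v_i)\frac t{G_i}-\frac{t(G_i-t)}2\qquad(0<t<G_i).$$
Equation (22) says that $\psi'$ is continuous. Hence $\psi\in C^2$, and $\psi''''=1$ on each gap.

Minimality of $\hat f$ gives $\int\psi''\hat f''=0$. Integrating by parts twice, we find
$$w_i=\psi'''(x_i-)-\psi'''(x_i+)=\frac{G_{i-1}+G_i}2+\frac{v_i-v_{i-1}}{G_{i-1}}+\frac{v_i-v_{i+1}}{G_i}.\tag{23}$$
From now on let $v$ solve (22) with $E_i$ in place of $G_i$. By homogeneity, the right side of (23), with the same replacement, equals $\Sigma w_i$.

**An event of positive probability.** Relabel cyclically so that $E_0$ is the smallest of the $E_i$, and write $|j|$ for the cyclic distance from $j$ to $0$. Then $E_0$ is exponential with rate $N$. Given $E_0$, the differences $E_j-E_0$ for $j\ne0$ are independent standard exponentials.

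Fix $\gamma>0$ and a large constant $H$. Consider the event
$$E_0\le\gamma/N,\qquad H\le E_{-1}\le H+1,\qquad E_j\le1+|j|\quad(j\ne-1,0).$$
For large $N$, its probability is at least
$$(1-e^{-\gamma})\cdot\tfrac12e^{-H}\prod_{j\ge1}(1-e^{-j})^2>0 .$$

**The weight at the closest pair.** Divide row $i$ of (22) by $E_{i-1}+E_i$. The system becomes $(2I+\mathsf P)v=b$, where
$$b_i=\tfrac14\big(E_{i-1}^2-E_{i-1}E_i+E_i^2\big)\ge0 .$$
Here $\mathsf P$ is the transition matrix of a nearest-neighbour walk, with $\mathsf P_{i,i-1}=E_{i-1}/(E_{i-1}+E_i)$. Dropping the odd terms of the Neumann series gives, entrywise,
$$v\le\sum_{n\text{ even}}2^{-n-1}\mathsf P^nb .$$

Put $\beta=E_{-1}^2/4$. On our event, for large $N$, we have $b_{-1}\le\beta$ and $\beta-1\le b_0\le\beta$, while $b_j\le(2+|j|)^2$ for all other $j$. A walk started at $1$ is in $\{-1,0\}$ at time $2$ with probability at most $\mathsf P_{1,0}\le1/2$. Therefore, with $C$ independent of $H$,
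$$v_{-1}\le\tfrac23\beta+C,\qquad v_1\le\big(\tfrac1{16}+\tfrac1{24}\big)\beta+C .$$
Row $0$ of the system gives
$$v_0\ge\tfrac12\big(b_0-\max\{v_{-1},v_1\}\big)\ge\tfrac16\beta-C .$$
Substituting into (23), we obtain
$$\Sigma w_0\ge\frac{E_{-1}}2-\frac{\beta/2+C}{E_{-1}}+\frac{\beta/16-C}{E_0}\ge\frac1{E_0}\ge\frac N\gamma,$$
provided that $H$ is a large enough absolute constant.

Since $\mathbb P(\Sigma\le2N)\to1$, the probability that $w_0\ge1/(2\gamma)$ stays bounded away from zero. By (21), in that case $\bar c\ge\sigma^2/(4\gamma^2)$. Choosing $\gamma=1/(2\sqrt T)$ proves (c). $\blacksquare$
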